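\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\Bp}{\boldsymbol{p}}
\newcommand{\Bl}{\boldsymbol{\lambda}}
\newcommand{\Bn}{\boldsymbol{\nu}}
\newcommand{\BV}{\boldsymbol{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{L}}
\newcommand{\dx}{\,\mathrm{d}x}

\begin{document}

\title{A Globally Convergent Randomized Solver for Minimum-Surface and
Regularized Total-Variation Problems with Work Nearly Linear in the Discrete Area}
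\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum-surface problem and the regularized Rudin--Osher--Fatemi (ROF) model
lead to nonlinear finite element systems whose ellipticity degenerates at edges
and boundary layers. Tai, Winther, Zhang and Zheng gave a uniform block
preconditioner for the Newton equations. Their analysis bounds neither the cost
of its elliptic block nor the number of Newton steps. Here we bound the cost of
solving the whole nonlinear system. For linear elements on a shape-regular mesh
of $N$ simplices in any fixed dimension, we construct a randomized iteration
that starts from an arbitrary guess and, with probability at least $3/4$,
computes the discrete solution $u_h$ to accuracy $\varepsilon\ge 2^{-N}$ in
$M\log(2/\varepsilon)$ real operations, up to a factor polylogarithmic in the
mesh parameters and the data. The number
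$M=\sum_T(1+|\nabla u_h|_T|^2/\beta)^{1/2}$ is a discrete area of the solution,
and $\beta>0$ is the regularization parameter. On quasi-uniform meshes and for
fixed model parameters, $M=O(N)$ for every square-integrable image, and for
every minimum-surface problem of bounded area. The total cost is then nearly
linear, even if the continuous solution has jumps. The bound is not uniform in
$\beta$: it grows like $\beta^{-1/2}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Variational problems of linear growth are basic in image restoration and in
geometry. For a domain $\Omega\subset\R^d$ and a datum $f$, consider
\begin{equation}\label{eq:model}
\min_v\Big\{E(v)=\int_\Omega\alpha|\nabla v|_\beta\dx
+\frac12\int_\Omega\rho\,(v-f)^2\dx\Big\},
\qquad |\Bp|_\beta=\sqrt{|\Bp|^2+\beta},
\end{equation}
where $\alpha,\beta>0$ and $\rho\ge0$. With $\rho=1$ this is the ROF model
\cite{ROF} in the regularized form of \cite{AV}. If $\rho$ vanishes on a part of
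$\Omega$, it is an inpainting model. With $\rho=0$, $\beta=1$ and prescribed
boundary values, it is the minimum-surface problem for graphs.

Linearizing the Euler--Lagrange equation of \eqref{eq:model} at $u$ gives a
diffusion operator with coefficient $\alpha H(\nabla u)$, where
\begin{equation}\label{eq:H}
H(\Bp)=\frac1{|\Bp|_\beta}\Big(\mathrm I-\frac{\Bp\Bp^t}{|\Bp|_\beta^2}\Big),
\qquad \operatorname{cond}H(\Bp)=\frac{|\Bp|_\beta^2}{\beta}\quad(d\ge2).
\end{equation}
The model is used in imaging because its solutions may jump. Near a jump the
gradients of the finite element solutions blow up under refinement, and so does
the condition number in \eqref{eq:H}. This happens even when $\beta=1$.

Many algorithms are available for the discrete problem. Among them are the lagged
diffusivity or Picard iteration \cite{DV}, the augmented Lagrangian method
\cite{WT}, and primal-dual and semismooth Newton methods \cite{CGM,BK}. Tai,
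Winther, Zhang and Zheng \cite{TWZZ} applied Newton's method to a formulation in
the variables $(\Bp,u,\Bl)$. They found a block diagonal preconditioner whose
quality is independent of the mesh, of $\alpha$ and $\beta$, and of the iterate.
Their aim is a nonlinear solver of optimal cost, and two questions remain on the
way to it. First, one block of the preconditioner is the degenerate diffusion
operator itself, and a cheap uniform approximation of its inverse is assumed.
Second, the number of damped Newton steps is not estimated.

Less is known about the total cost. Let the mesh be quasi-uniform with $N$
elements, let $d\ge2$ and $\rho=1$, and fix $\alpha$ and $\beta$. Accelerated
first-order methods such as \cite{CP} reach accuracy $\varepsilon$ in
$O(N^{1+1/d}\log(1/\varepsilon))$ operations. This is the best published bound we
know that is logarithmic in $1/\varepsilon$ and assumes no regularity. Interior
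point methods \cite{GY,Loisel} come with a bound of about $\sqrt N$ Newton steps,
and the nearly linear bound for the multigrid barrier method \cite{MGB} rests on
regularity hypotheses. The uniform theory of subspace correction \cite{TX}
requires a uniform convexity that \eqref{eq:model} lacks. The bounds in
\cite{CMMP,JLLO} are polynomial in $1/\varepsilon$. Graph methods give nearly
linear cost for linear problems of bounded anisotropy \cite{BHV}, and almost
linear cost for sums of convex functions of single edge variables \cite{CKLPPS};
see \cite{Flow} for a recent improvement for network flows. The integrand in
\eqref{eq:model} couples the edges of an element. On general graphs, linear
systems with such a coupling are as hard as arbitrary linear systems \cite{KZ}.

In this paper we give a solver for the full nonlinear system and bound its total
work. Let $u_h$ be the piecewise linear finite element solution on a
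shape-regular mesh $\Th$, and put
\begin{equation}\label{eq:M}
M=\sum_{T\in\Th}\frac{\big|\nabla u_h|_T\big|_\beta}{\sqrt\beta}.
\end{equation}
We call $M$ the \emph{discrete area}. It is the area of the graph of
$u_h/\sqrt\beta$ when the piece above $T$ is measured in units of $|T|$.
Theorem~\ref{thm:main} states that for $2^{-N}\le\varepsilon\le1$, with
probability at least $3/4$, all three fields are computed to accuracy
$\varepsilon$ in the maximum norm with
\begin{equation}\label{eq:bound}
C\,\ell^{\,c}\,M\log(2/\varepsilon)
\end{equation}
operations in exact real arithmetic. Here $\ell$ bounds the logarithms of $N$,
the element sizes, the coefficients and the data, including the initial guess.
The mesh may be graded, and $\alpha$ and $\rho$ may jump from one element to the
next. For the ROF model on quasi-uniform meshes with fixed $\alpha,\beta$ and any
fixed $f\in L^2(\Omega)$, the bound is $O(N\log^cN\log(2/\varepsilon))$. Thus the
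exponents $3/2$ and $4/3$ in two and three dimensions are replaced by $1$, up to
logarithms.

By \eqref{eq:H}, $M/N$ is the \emph{mean} of
$(\operatorname{cond}H(\nabla u_h))^{1/2}$ over the elements. The standard
iteration bound for a single Newton system, solved by conjugate gradients with
the Picard matrix as preconditioner, is the \emph{maximum} of this quantity. On a
quasi-uniform mesh the energy bounds the mean uniformly, but not the maximum.

The solver is not a Newton method. Each cycle keeps a weight on every element as
an unknown and lets it decrease by at most a fixed factor. The error is then
controlled in a weighted $\ell_1$ norm, with a constant that involves $M$ and no
pointwise gradient bound (Lemma~\ref{lem:l1}). A hierarchy of cuts turns this
norm into the $\ell_1$ norm of the unknowns of a sparse smooth problem. That
problem is treated by an accelerated relaxation which spends more work on an
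unknown as it grows. In this way the steep part of the solution need not be
located in advance.

Several ingredients are borrowed. Weights as unknowns go back to half-quadratic
minimization \cite{CL}, and constrained weights appear in \cite{DFTW}. The
splitting of $\Bp$ from $\nabla u$ follows \cite{WT,TWZZ}. Cut hierarchies are due
to R\"acke \cite{Racke}, and their use as preconditioners to Sherman
\cite{Sherman}. Their fast construction \cite{RST,Peng,LRW} is the only deep
result that we quote. The relaxation combines the coupling of gradient and mirror
steps \cite{AO}, nonuniform coordinate sampling \cite{AQRY,NS}, Poisson clocks
\cite{Even} and the hyperbolic entropy \cite{GHS}. Sampling rates that depend on
the iterate were used for flow problems by Sidford and Tian \cite{ST}.

Section~\ref{sec:fem} fixes the discrete problem. Section~\ref{sec:stab}
introduces the weights and proves the stability estimates. The multilevel
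splitting and the relaxation are the subjects of Sections~\ref{sec:split} and
\ref{sec:relax}. The solver is assembled and analyzed in
Section~\ref{sec:solver}, and Section~\ref{sec:concl} concludes.

\section{The model and its finite element discretization}\label{sec:fem}

Let $\Omega$ be a bounded connected polyhedral domain, and let $\Th$ be a
conforming shape-regular mesh of $N$ simplices $T$ with diameters $h_T$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$, and $\|\cdot\|_1$ for the $\ell_1$ norm of a vector. Let $U_h$ be
the space of continuous piecewise linear functions and $\BV_h$ the space of
piecewise constant vector fields.

The coefficients $\alpha>0$ and $\rho\ge0$ are constant on each element, with
values $\alpha_T$ and $\rho_T$, and $\beta>0$ is a constant. A possibly empty set
of nodes carries Dirichlet conditions, and $U_h^0$ consists of the functions in
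$U_h$ that vanish there. We assume that this set is nonempty or that
$\rho\not\equiv0$. An initial guess $u^0\in U_h$ with the prescribed Dirichlet
values is given. Replacing $f$ by its elementwise $L^2$ projection onto linear
functions changes $E$ on $U_h$ by a constant and does not increase $\|f\|$. We
assume that $f$ is given in this form.

The energy $E$ is strictly convex and coercive on $u^0+U_h^0$. Its minimizer $u_h$
is characterized by
\begin{equation}\label{eq:EL}
\Bp_h=\nabla u_h,\qquad \Bl_h=\frac{\alpha\Bp_h}{|\Bp_h|_\beta},\qquad
\langle\Bl_h,\nabla v\rangle+\langle\rho(u_h-f),v\rangle=0\quad\forall v\in U_h^0.
\end{equation}
For constant $\alpha$, $\rho=1$ and no Dirichlet nodes, this is the primal-dual
finite element system of \cite{TWZZ}. Note that $M\ge N$.

Let $\ell\ge2$ be a number such that
\begin{equation}\label{eq:ell}
N,\quad h_T^{\pm1},\quad\alpha_T^{\pm1},\quad\beta^{\pm1},\quad
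\rho_T^{\pm1}\ (\text{if }\rho_T\ne0),\quad\|f\|_\infty,\quad\|u^0\|_\infty
\quad\text{are all at most } e^{\ell}.
\end{equation}
The generic constant $C$ depends only on $d$ and the shape regularity, and the
generic exponent $c$ is absolute. An \emph{operation} is a memory access, a
comparison, an exact arithmetic operation on real numbers, an evaluation of
$\sqrt{\cdot}$, $\exp$ or $\log$, or the drawing of a uniform random number.

\begin{rem}
A bound $M=O(N)$ does not make the Picard iteration converge uniformly. Take a
uniform mesh of $(0,1)^d$ with spacing $h$, let $\alpha=\beta=\rho=1$ with no
Dirichlet nodes, and define $f\in U_h$ by \eqref{eq:EL} so that
$u_h=\min\{x_1/h,1\}$. Then $M\le2N$. The derivative of the Picard map at $u_h$ is
$\mathrm I-\widehat S^{-1}S$, where $S$ is the Hessian of $E$ and $\widehat S$ is
obtained from it by replacing $H(\nabla u_h)$ with $1/|\nabla u_h|_\beta$. For
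$v=1-u_h$ we have $\langle Sv,v\rangle\le h/3+h^2$ and
$\langle\widehat Sv,v\rangle\ge(1+h^2)^{-1/2}$. The spectral radius of the
derivative is therefore at least $1-2h$.
\end{rem}

Replacing $(v,f,\rho,E)$ by
$(v/\sqrt\beta,f/\sqrt\beta,\rho\sqrt\beta,E/\sqrt\beta)$ reduces the problem to
$\beta=1$. This leaves $M$ unchanged and at most doubles $\ell$. \emph{Until
Theorem~\ref{thm:main} we assume that $\beta=1$.}

\section{Stability in weighted norms}\label{sec:stab}

A \emph{weight} is a positive piecewise constant function $w$, with values $w_T$.
Let $Y_h$ be the space of pairs $Z=(\Bp,s)$, where $\Bp\in\BV_h$ and $s$ is an
elementwise linear, possibly discontinuous function on $\{\rho>0\}$. For
$v\in U_h$ put $\iota v=(\nabla v,v)\in Y_h$. For $X=(Z,w)$ define
\[
J(X)=\int_\Omega\alpha\Big(\frac{1+|\Bp|^2}{2w}+\frac w2\Big)
+\frac\rho2(s-f)^2\dx,\qquad
\Bn=\frac{(\Bp,1)}{w},\qquad
\|Z\|_w^2=\int_\Omega\frac{\alpha|\Bp|^2}{w}+\rho s^2\dx .
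\]
Then $E(v)=\min_wJ(\iota v,w)$. The solution corresponds to
$X_h=(\iota u_h,w_h)$ with $w_h=(1+|\nabla u_h|^2)^{1/2}$. The associated vector
$\Bn_h$ has length one, and $M=\sum_Tw_{h,T}$.

\begin{lem}[Bregman identity]\label{lem:breg}
For all $X$ and $\widetilde X$,
\[
J(\widetilde X)-J(X)-J'(X)(\widetilde X-X)
=\frac12\int_\Omega\alpha\widetilde w|\widetilde\Bn-\Bn|^2
+\rho(\widetilde s-s)^2\dx .
\]
In particular, $J$ is convex.
\end{lem}

\begin{proof}
The linear term and the fidelity term are clear. Put $P=(\Bp,1)$. The function
$|P|^2/(2w)$ is homogeneous of degree one in $(P,w)$ and has gradient
$(\Bn,-|\Bn|^2/2)$. Its Taylor remainder is therefore
$|\widetilde P|^2/(2\widetilde w)-\Bn\cdot\widetilde P+\widetilde w|\Bn|^2/2
=\widetilde w|\widetilde\Bn-\Bn|^2/2$.
\end{proof}

For $u\in u^0+U_h^0$ and a weight $w$, define a linear functional on $Y_h$ by
\begin{equation}\label{eq:mult}
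\Lambda(\Bp,s)=\langle\alpha\nabla u/w,\Bp\rangle+\langle\rho(u-f),s\rangle .
\end{equation}
Let $\Lambda_h$ be this functional for $(u_h,w_h)$. By \eqref{eq:EL}, $\Lambda_h$
vanishes on $\iota U_h^0$. We measure errors by
\[
\Gamma(X)=\frac12\int_\Omega\alpha w|\Bn-\Bn_h|^2+\rho(s-u_h)^2\dx,\qquad
\Theta(w)=\frac12\int_\Omega\alpha w_h\Big(\frac1w-\frac1{w_h}\Big)^2\dx .
\]
Since $|\Bn_h|=1$, we have $\partial_wJ(X_h)=0$, and Lemma~\ref{lem:breg} gives
\begin{equation}\label{eq:Gamma}
\Gamma(X)=J(X)-E(u_h)-\Lambda_h(Z-\iota u_h).
\end{equation}
Thus $\Gamma$ is convex and has the same Taylor remainder as $J$. Apply the lemma
with $\widetilde X=X_h$ and keep only the last component of $\Bn_h-\Bn$. This
yields
\begin{equation}\label{eq:sym}
\Gamma'(X)(X-X_h)\ge\Gamma(X)+\Theta(w).
\end{equation}
The error of a pair $(u,w)$ is defined as
\begin{equation}\label{eq:Psi}
\Psi(u,w)=\Gamma(\iota u,w)+\Theta(w)\ \ge\ E(u)-E(u_h),
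\end{equation}
where the inequality follows from \eqref{eq:Gamma}.

\begin{lem}[Continuity]\label{lem:cont}
For all $Z,\Xi\in Y_h$,
\[
|(\Lambda-\Lambda_h)\Xi|\le\big(2\Gamma(\iota u,w)\big)^{1/2}\|\Xi\|_w,\qquad
\Gamma(Z+\Xi,w)\le2\Gamma(Z,w)+\|\Xi\|_w^2 .
\]
\end{lem}

\begin{proof}
The first estimate is the Cauchy--Schwarz inequality. For the second, write
$w|\Bn-\Bn_h|^2=|(\Bp,1)-w\Bn_h|^2/w$ and use $|a+b|^2\le2|a|^2+2|b|^2$.
\end{proof}

Next we attach a graph $G_w$ to every weight $w\ge1$. Its vertices are the free
nodes of the mesh and one further vertex $o$, with which all Dirichlet nodes are
identified. An element $T$ with nodes $a_0,\dots,a_d$ contributes a set $\Ed_T$ of
oriented edges, namely
\begin{itemize}
\item the edges $(a_j,a_0)$, $1\le j\le d$, with capacity
$c_e=(\alpha_T|T|)^{1/2}/(h_Tw_T)$;
\item if $\rho_T>0$, the edges $(a_j,o)$, $0\le j\le d$, with capacity
$c_e=(\rho_T|T|)^{1/2}$.
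\end{itemize}
Loops are discarded and parallel edges are kept. Let $\Ed$ be the set of all
edges, and put $w_e=w_T$ for $e\in\Ed_T$. The graph is connected. We regard
$v\in U_h^0$ as a function on its vertices with $v(o)=0$, and set
\[
(Dv)_e=c_e\big(v(a)-v(b)\big),\qquad e=(a,b)\in\Ed .
\]

On each element, $\iota v$ can be recovered from the numbers $(Dv)_e$,
$e\in\Ed_T$. The first group of edges gives the derivatives along $d$ independent
directions, and the second gives the nodal values. Applying the same formulas to
an arbitrary $\xi\in\R^{\Ed}$, with zeros for the discarded loops, defines an
elementwise linear map $R:\R^{\Ed}\to Y_h$. If $R\xi=(\Bp,s)$, shape regularity
gives $\alpha_T|T|\,|\Bp|^2\le Cw_T^2\sum_{e\in\Ed_T}\xi_e^2$ on $T$, and
$\int_T\rho s^2\le C\sum_{e\in\Ed_T}\xi_e^2$. Since $w_T\ge1$, there is a constant
$C_R$ such that
\begin{equation}\label{eq:R}
RDv=\iota v,\qquad
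\|(R\xi)|_T\|_w^2\le C_R\sum_{e\in\Ed_T}w_e\xi_e^2 .
\end{equation}

The following estimate takes the place of coercivity.

\begin{lem}[Error bound in $\ell_1$]\label{lem:l1}
For every $u\in u^0+U_h^0$ and every weight $w\ge1$,
\[
\|D(u-u_h)\|_1\le C\big(M\,\Psi(u,w)\big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $\delta=u-u_h$, and let $\Bn$ and $\Gamma$ belong to $(\iota u,w)$. From
\[
\frac{\nabla\delta}{w}=\Big(\frac{\nabla u}{w}-\frac{\nabla u_h}{w_h}\Big)
+\Big(\frac1{w_h}-\frac1w\Big)\nabla u_h
\]
and $|\nabla u_h|\le w_h$, we obtain
\[
\sum_{e\in\Ed_T}|(D\delta)_e|\le
C(\alpha_T|T|)^{1/2}\Big(|\Bn-\Bn_h|+w_h\Big|\frac1w-\frac1{w_h}\Big|\Big)\Big|_T
+C\Big(\int_T\rho\,\delta^2\dx\Big)^{1/2}.
\]
Summing over $T$ and applying the Cauchy--Schwarz inequality to each of the three
terms gives
\[
\|D\delta\|_1\le C\Big(\Gamma\sum_Tw_T^{-1}\Big)^{1/2}
+C\Big(\Theta(w)\sum_Tw_{h,T}\Big)^{1/2}+C(\Gamma N)^{1/2}.
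\]
It remains to note that $\sum_Tw_T^{-1}\le N\le M=\sum_Tw_{h,T}$.
\end{proof}

\section{A sparse multilevel splitting}\label{sec:split}

For a set $S$ of vertices, let $\partial S$ be the set of edges with exactly one
end in $S$. For a set $I$ of edges, put $c(I)=\sum_{e\in I}c_e$. We use the
following result of R\"acke, Shah and T\"aubig \cite{RST} and Peng \cite{Peng}. A
second construction is given by Li, Rao and Wang \cite{LRW}.

\begin{thm}[Congestion approximators]\label{thm:racke}
Let a connected undirected graph have at most $n_0$ vertices and at most $n_0$
edges, and positive capacities whose ratios are at most $U$. There is a randomized
algorithm that, with probability at least $1-1/n_0$, stops after
$O(n_0\log^c(n_0U))$ operations and returns a family $\mathcal S$ of vertex sets
with the following properties, where $\kappa_0=O(\log^c(n_0U))$.
\begin{enumerate}
\item[(i)] Every vertex belongs to at most $\kappa_0$ sets.
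\item[(ii)] Let $\chi$ be a function on the vertices with sum zero such that
$|\sum_{a\in S}\chi(a)|\le c(\partial S)$ for all $S\in\mathcal S$. Then $\chi$ is
the net outflow of a flow $F$ with $|F_e|\le\kappa_0c_e$ on every edge.
\end{enumerate}
\end{thm}

Property (i) holds because $\mathcal S$ is a union of logarithmically many
partitions. To obtain the stated probability for a graph with fewer than $n_0$
vertices, attach pendant vertices and delete them from the returned sets. The
deletion does not increase any $c(\partial S)$, so (ii) is preserved.

Suppose that such a family has been found for $G_w$. Replace each set containing
$o$ by its complement and discard empty sets. Then (ii) is unchanged, no set
contains $o$, and each vertex lies in at most $2\kappa_0$ sets. Let
$\phi_S\in U_h^0$ have nodal values $1$ on $S$ and $0$ elsewhere.

A correction along $\phi_S$ affects all the edges in $\partial S$. To make each
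operation local, we distribute it along a tree. For every $S$, take a balanced
binary tree whose leaves are the edges of $\partial S$. Number the nodes of all
these trees by $i=1,\dots,n$. Let $I_i$ be the set of edges below node $i$, let
$i'$ be the parent of $i$, and let $i(S)$ and $i(S,e)$ be the root and the leaves
of the tree of $S$. For $x\in\R^n$ and $e=(a,b)$ define
\begin{gather*}
Px=\sum_S\frac{x_{i(S)}}{c(\partial S)}\,\phi_S,\qquad
(Ax)_e=\sum_{S:\,e\in\partial S}\big(\phi_S(a)-\phi_S(b)\big)x_{i(S,e)},\\
\zeta_i(x)=x_i-\frac{c(I_i)}{c(I_{i'})}\,x_{i'},\qquad
\omega_i=\sum_{e\in I_i}w_e,
\end{gather*}
with $\zeta_i=0$ at the roots. Put $\kappa=4\kappa_0(2+\log_2|\Ed|)$. An edge lies
in at most $4\kappa_0$ boundaries, and a tree has at most $2+\log_2|\Ed|$ levels.
Hence an edge lies in at most $\kappa$ of the sets $I_i$, and
\begin{equation}\label{eq:size}
n\le C\kappa N,\qquad\sum_i\omega_i\le C\kappa\sum_Tw_T .
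\end{equation}

\begin{lem}[Stable splitting]\label{lem:split}
For all $x\in\R^n$,
\begin{equation}\label{eq:defect}
\sum_ew_e\,(DPx-Ax)_e^2\le\kappa\sum_i\omega_i\zeta_i(x)^2 .
\end{equation}
Moreover, for every $v\in U_h^0$ there is $y\in\R^n$ with
\begin{equation}\label{eq:witness}
Py=v,\qquad\zeta_i(y)=0\ \text{ for all }i,\qquad\|y\|_1\le\kappa\|Dv\|_1 .
\end{equation}
\end{lem}

\begin{proof}
Sum the identity $x_i/c(I_i)-x_{i'}/c(I_{i'})=\zeta_i(x)/c(I_i)$ along the path
from the leaf $i(S,e)$ to the root, and multiply by $c_e$. Since $c_e\le c(I_i)$
on this path, summation over $S$ gives
$|(DPx-Ax)_e|\le\sum_{i:\,e\in I_i}|\zeta_i(x)|$. The last sum has at most
$\kappa$ terms, and \eqref{eq:defect} follows by the Cauchy--Schwarz inequality.

Let $\chi$ be a function on the free nodes with
$|\sum_{a\in S}\chi(a)|\le c(\partial S)$ for all $S$. Extend it to $o$ so that its
sum is zero. With the flow from Theorem~\ref{thm:racke}(ii),
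\[
\sum_a\chi(a)v(a)=\sum_{e=(a,b)}F_e\big(v(a)-v(b)\big)\le\kappa_0\|Dv\|_1 .
\]
By linear programming duality there are numbers $t_S$ with $v=\sum_St_S\phi_S$ and
$\sum_Sc(\partial S)|t_S|\le\kappa_0\|Dv\|_1$. Put $y_i=c(I_i)t_S$ in the tree of
$S$. Then $Py=v$ and $\zeta_i(y)=0$. Each level of that tree contributes at most
$c(\partial S)|t_S|$ to $\|y\|_1$, which proves \eqref{eq:witness}.
\end{proof}

\section{An accelerated local relaxation}\label{sec:relax}

This section is independent of the finite element problem. Let
$\Phi:\R^n\to[0,\infty)$ be convex and differentiable, with partial derivatives
$g_i$. Assume that
\begin{equation}\label{eq:lip}
|g_i(x)-g_i(\widetilde x)|\le\sum_jb_{ij}|x_j-\widetilde x_j|,\qquad
L_i\ge\max\Big\{1,\sum_jb_{ij}\Big\},
\end{equation}
where $(b_{ij})$ is a symmetric nonnegative matrix with at most $\Delta$ nonzero
entries in each row. Its sparsity pattern and the numbers $L_i$ are given, and each
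$g_i$ can be evaluated in $O(\Delta)$ operations. Put $L=\sum_iL_i$.

Since $\sum_{i,j}b_{ij}|s_i||s_j|\le\sum_iL_is_i^2$, we have
\begin{equation}\label{eq:descent}
\Phi(x+s)\le\Phi(x)+\nabla\Phi(x)\cdot s+\frac12\sum_iL_is_i^2,\qquad
\sum_i\frac{g_i(x)^2}{L_i}\le2\Phi(x).
\end{equation}
The second inequality follows from the first by taking $s_i=-g_i(x)/L_i$ and using
$\Phi\ge0$.

The relaxation runs in continuous time. Besides $x$, it keeps a dual vector $q$ and
a delayed copy $\widehat x$ of $x$.

\begin{alg}[Relaxation]\label{alg:relax}
Start at time $0$ with $x=q=\widehat x=0$, and write $z_i=\sinh q_i$. Between
events, $q$ and $\widehat x$ are constant and $\dot x=z-x$. There are two kinds of
events.
\begin{itemize}
\item \emph{Update.} Each index $i$ has its own exponential clock of rate
\[
r_i=L_i+|g_i(\widehat x)|+(2L_i\cosh q_i)^{1/2}.
\]
When it rings, evaluate $g=g_i(x)$ and set $x_i\leftarrow x_i-g/L_i$ and
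$q_i\leftarrow q_i-g/r_i$.
\item \emph{Refresh.} As soon as $|x_i-\widehat x_i|\ge1$, set
$\widehat x_i\leftarrow x_i$.
\end{itemize}
Return $x(\tau)$, where $\tau$ is drawn independently and uniformly from $[0,48]$.
\end{alg}

Fix any $y\in\R^n$. It enters only the analysis. Define
\[
V=\Phi(x)+\sum_i(\cosh q_i-y_iq_i)+\|y\|_1\log(1+4\|y\|_1).
\]
The initial value of $V$ is
\begin{equation}\label{eq:V0}
V_0=\Phi(0)+n+\|y\|_1\log(1+4\|y\|_1).
\end{equation}
Let $\mathcal GV$ be the drift of $V$. This is its derivative along $\dot x=z-x$,
plus the sum over $i$ of $r_i$ times its change at an update of $i$. A refresh does
not change $V$.

\begin{lem}[Drift and rates]\label{lem:drift}
Whenever $\|x-\widehat x\|_\infty\le1$, we have $|g_i(x)|\le r_i$ for all $i$, and
\[
V\ge\Phi(x)+\frac12\sum_i\cosh q_i,\qquad
\mathcal GV\le-\nabla\Phi(x)\cdot(x-y),\qquad
\sum_i\frac{r_i^2}{L_i}\le12(L+V).
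\]
\end{lem}

\begin{proof}
By \eqref{eq:lip}, $|g_i(x)-g_i(\widehat x)|\le L_i$, so $|g_i(x)|\le r_i$. The
lower bound for $V$ follows from
\[
y_iq_i-\tfrac12\cosh q_i\le|y_i||q_i|-\tfrac14e^{|q_i|}\le|y_i|\log(1+4|y_i|).
\]

For $|t|\le1$ we have $e^t\le1+t+t^2$, and hence
$\cosh(q_i-t)\le\cosh q_i-t\sinh q_i+t^2\cosh q_i$. Take $t=g_i/r_i$, where
$g_i=g_i(x)$. By \eqref{eq:descent}, an update of $i$ lowers $\Phi$ by at least
$g_i^2/(2L_i)$. Its contribution to the drift is therefore at most
\[
-g_i(z_i-y_i)+g_i^2\Big(\frac{\cosh q_i}{r_i}-\frac{r_i}{2L_i}\Big)
\le-g_i(z_i-y_i),
\]
because $r_i^2\ge2L_i\cosh q_i$. The continuous motion contributes
$\sum_ig_i(z_i-x_i)$. Adding these terms gives the drift bound.

Finally, $r_i\le2L_i+|g_i|+(2L_i\cosh q_i)^{1/2}$ implies
$r_i^2/L_i\le12L_i+3g_i^2/L_i+6\cosh q_i$. Sum over $i$, and use
\eqref{eq:descent} and the lower bound for $V$.
\end{proof}

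\begin{thm}\label{thm:relax}
For every $y\in\R^n$, the output $x$ of Algorithm~\ref{alg:relax} satisfies
\[
\EE\big[\nabla\Phi(x)\cdot(x-y)\big]\le V_0/48 .
\]
The expected number of operations is at most
$C(\Delta+\log n)^2\big(L+V_0+\Phi(y)\big)$.
\end{thm}

\begin{proof}
Let the process run on all of $[0,48]$, and put
$\Upsilon(t)=\nabla\Phi(x(t))\cdot(x(t)-y)$. By convexity,
$\Upsilon\ge\Phi(x)-\Phi(y)\ge-\Phi(y)$. Let $\tau_k$ be the time of the $k$-th
update. Up to $\tau_k$ we have $\|q\|_\infty\le k$, so the state and the rates have
deterministic bounds. Dynkin's formula and Lemma~\ref{lem:drift} give
\begin{equation}\label{eq:dynkin}
\EE V(t\wedge\tau_k)+\EE\int_0^{t\wedge\tau_k}\Upsilon(s)\,\mathrm ds\le V_0,
\qquad 0\le t\le48 .
\end{equation}
In particular, $\EE V(t\wedge\tau_k)\le V_1:=V_0+48\Phi(y)$.

The expected number of updates equals the expected time integral of $\sum_ir_i$.
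Since $r_i\le r_i^2/L_i$, the expected number up to time $48\wedge\tau_k$ is at most
$C(L+V_1)$, uniformly in $k$. Thus there are almost surely finitely many updates in
$[0,48]$, and the same bound holds for their expected number. Now let $k\to\infty$
in \eqref{eq:dynkin}. Fatou's lemma yields $\EE V(t)\le V_1$ and
$\EE\int_0^{48}\Upsilon\le V_0$. The latter is the first assertion.

The number of refreshes of $i$ is at most the total variation of $x_i$. Let $K_i$ be
the sum of the lengths of the jumps of $x_i$. Between jumps,
$\frac{\mathrm d}{\mathrm dt}|x_i|\le|z_i|-|x_i|$, so
$\int|x_i|\le K_i+\int|z_i|$. The total variation $K_i+\int|z_i-x_i|$ is therefore
at most $2K_i+2\int|z_i|$. We have $\sum_i|z_i|\le2V$ and
\[
\EE\sum_iK_i=\EE\int_0^{48}\sum_i\frac{r_i|g_i(x)|}{L_i}\,\mathrm dt
\le\EE\int_0^{48}\sum_i\frac{r_i^2}{L_i}\,\mathrm dt\le C(L+V_1).
\]
Hence the expected number of refreshes is also at most $C(L+V_1)$.

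It remains to describe the implementation. If $t_i$ is the time of the last update
of $i$, then $x_i(t)=z_i+e^{t_i-t}(x_i(t_i)-z_i)$. So a coordinate can be read, and
its next refresh time found, in $O(1)$ operations. The rates are constant between
events. We keep the next update time and the next refresh time of every index in a
priority queue, and draw a new exponential waiting time whenever a clock rings or
its rate changes. An update changes one rate, and a refresh changes at most
$\Delta$ rates. An event thus costs $O(\Delta^2+\Delta\log n)$ operations.
Initialization and output cost $O(n\Delta+n\log n)$, and $n\le L$.
\end{proof}

\section{The nonlinear solver}\label{sec:solver}

Set
\[
\theta=\frac1{32},\qquad J_0=J(\iota u^0,1),\qquad
\overline w=\frac{J_0}{\min_T\alpha_T|T|}.
\]
Since $\alpha_T|T|w_{h,T}\le E(u_h)\le J_0$, we have $1\le w_h\le\overline w$. By
\eqref{eq:ell}, the numbers $J_0$, $\overline w$ and $M$ are at most $e^{C\ell}$. A
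pair $(u,w)$ is \emph{admissible} if $u\in u^0+U_h^0$ and $1\le w\le\overline w$. For
such a pair, all capacities of $G_w$ lie between $e^{-C\ell}$ and $e^{C\ell}$. We
shall call Theorem~\ref{thm:racke} with $n_0\le C\ell N$, so that
$\kappa\le C\ell^c$.

\subsection{One cycle}

Let $(u,w)$ be admissible, let $\eta>0$, and put $X=(\iota u,w)$. Suppose that the
splitting of Section~\ref{sec:split} has been built for $G_w$. For $x\in\R^n$ define
\[
u^+(x)=u+\eta Px,\qquad Z(x)=\iota u+\eta RAx,\qquad
\Xi(x)=\iota u^+(x)-Z(x)=\eta R(DPx-Ax).
\]
We control the defect $\Xi$ by the multiplier $\Lambda$ from \eqref{eq:mult} and by
the penalty
\[
\Pi(x)=\theta^{-1}C_R\,\kappa\sum_i\omega_i\zeta_i(x)^2 .
\]
By \eqref{eq:R}, \eqref{eq:defect}, Lemma~\ref{lem:cont} and Young's inequality,
\begin{equation}\label{eq:Xi}
\|\Xi(x)\|_w^2\le\theta\eta^2\Pi(x),\qquad
|(\Lambda-\Lambda_h)\Xi(x)|\le\theta\Gamma(X)+\tfrac12\eta^2\Pi(x).
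\end{equation}

The new weight is sought in the box
\[
\mathcal W=\big\{\widetilde w:\ \max\{1,\theta w_T\}\le\widetilde w_T\le\overline w
\ \text{ for all }T\big\}.
\]
Define
\[
\Cl(x,\widetilde w)=\frac{J(Z(x),\widetilde w)+\Lambda\Xi(x)-E(u_h)+\theta\Gamma(X)}{\eta^2}
+\Pi(x)+\sum_T\widetilde w_T,\qquad
\Phi(x)=\min_{\widetilde w\in\mathcal W}\Cl(x,\widetilde w).
\]
The last term of $\Cl$ charges for the work of the next cycle. The constant
$-E(u_h)+\theta\Gamma(X)$ is unknown, but Algorithm~\ref{alg:relax} uses only
derivatives. If $Z(x)=(\Bp,s)$, the unique minimizing weight $w^+=w^+(x)$ is
\begin{equation}\label{eq:wplus}
w_T^+=\min\Big\{\overline w,\ \max\Big\{1,\ \theta w_T,\
\Big(\frac{1+|\Bp|_T|^2}{1+2\eta^2/(\alpha_T|T|)}\Big)^{1/2}\Big\}\Big\}.
\end{equation}
We have $Z(x)-\iota u_h=\iota(u^+(x)-u_h)-\Xi(x)$, and $\Lambda_h$ vanishes on
$\iota U_h^0$. So \eqref{eq:Gamma} gives
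\begin{equation}\label{eq:Lrep}
\Cl(x,\widetilde w)=
\frac{\Gamma(Z(x),\widetilde w)+(\Lambda-\Lambda_h)\Xi(x)+\theta\Gamma(X)}{\eta^2}
+\Pi(x)+\sum_T\widetilde w_T .
\end{equation}

The error and the work are both governed by the single quantity
\[
\sigma_\eta(u,w)=\frac{\Psi(u,w)}{\eta^2}+\sum_Tw_T .
\]
In the next three lemmas we write $\sigma=\sigma_\eta(u,w)$.

\begin{lem}[Smoothness]\label{lem:smooth}
The function $\Phi$ satisfies the assumptions of Section~\ref{sec:relax} with
$\Delta\le C\kappa$ and $L_i=C\kappa\omega_i$. In particular,
$L\le C\kappa^2\sigma$. Setting it up takes at most $C\ell^cN$ operations.
\end{lem}

\begin{proof}
By \eqref{eq:Lrep} and \eqref{eq:Xi}, $\Phi\ge0$. The function $\Cl$ is smooth and
jointly convex, and its minimizer over $\mathcal W$ is unique. Hence $\Phi$ is convex
and differentiable, with $\nabla\Phi(x)=\partial_x\Cl(x,w^+(x))$.

Write $\Phi=\sum_T\varphi_T+\Pi+(\text{an affine function})$. Here $\varphi_T$ is the
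minimum over $\widetilde w_T$ of the contribution of $T$ to
$\eta^{-2}J+\sum\widetilde w_T$. It depends only on $\xi=((Ax)_e)_{e\in\Ed_T}$. By
\eqref{eq:wplus}, the map $\Bp\mapsto\Bp/w_T^+$ is continuous and piecewise smooth.
Its Jacobian is either $\mathrm I/w_T^+$ or
$(\mathrm I-\Bp\Bp^t/(1+|\Bp|^2))/w_T^+$, so it is Lipschitz with constant
$1/(\theta w_T)$. Together with \eqref{eq:R}, this shows that
$\nabla_\xi\varphi_T$ is Lipschitz with constant $\theta^{-1}C_Rw_T$.

Let $b_{ij}=|\partial_i\partial_j\Pi|$, increased by $\theta^{-1}C_Rw_T$ if $i$ and
$j$ are leaves whose edges belong to the same $\Ed_T$. A leaf variable occurs in
exactly one component of $Ax$, with coefficient $\pm1$, and no other variable occurs
in $Ax$. So the first part of \eqref{eq:lip} holds. At most $C\kappa$ leaves belong
to one element $T$, and $\omega_i=w_T$ for each of them. In $\Pi$, the variable $x_i$
occurs only in $\zeta_i$ and in $\zeta_j$ for the children $j$ of $i$. There the
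coefficients have modulus at most one, and $\omega_j\le\omega_i$. Row $i$ therefore
has at most $C\kappa$ nonzero entries, with sum at most $C\kappa\omega_i$. The bound
on $L$ follows from \eqref{eq:size}.

The coefficients of the affine part are computed once, by applying the transposes of
$R$, $D$, $P$ and $A$ to $\Lambda$. Each of these maps has at most $C\kappa N$ nonzero
entries. After that, a partial derivative costs $O(\kappa)$ operations.
\end{proof}

\begin{lem}[Comparison vector]\label{lem:comp}
There is $y\in\R^n$ with
\begin{equation}\label{eq:ybounds}
\|y\|_1^2\le C\kappa^2M\sigma,\qquad\Phi(y)\le\sigma+M,
\end{equation}
such that, for all $x\in\R^n$,
\begin{equation}\label{eq:key}
\nabla\Phi(x)\cdot(x-y)\ge\tfrac12\,\sigma_\eta\big(u^+(x),w^+(x)\big)-2\theta\sigma-M .
\end{equation}
Moreover, $\Phi(0)\le(1+\theta)\sigma$.
\end{lem}

\begin{proof}
Take $y$ from \eqref{eq:witness} with $v=(1-\theta)(u_h-u)/\eta$.
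Lemma~\ref{lem:l1} gives the bound on $\|y\|_1$. We have $\Pi(y)=0$ and $\Xi(y)=0$,
so
\[
X^\theta:=\theta X+(1-\theta)X_h=(Z(y),w^\theta),\qquad
w^\theta=\theta w+(1-\theta)w_h .
\]
Both $w$ and $w^\theta$ belong to $\mathcal W$. Convexity gives
$\Gamma(X^\theta)\le\theta\Gamma(X)$, and
$\sum_Tw_T^\theta\le\theta\sum_Tw_T+M$. Inserting $(y,w^\theta)$ and $(0,w)$ in
\eqref{eq:Lrep} proves the bounds on $\Phi(y)$ and $\Phi(0)$.

Now fix $x$, and put $X^+=(Z(x),w^+)$. The minimality of $w^+$ implies
$\partial_{\widetilde w}\Cl(x,w^+)(w^+-w^\theta)\le0$. Add this nonpositive number to
$\nabla\Phi(x)\cdot(x-y)=\partial_x\Cl(x,w^+)(x-y)$, and use \eqref{eq:Lrep}. The maps
$\Xi$ and $\zeta_i$ are linear and vanish at $y$. Therefore
\begin{equation}\label{eq:step1}
\nabla\Phi(x)\cdot(x-y)\ge
\frac{\Gamma'(X^+)(X^+-X^\theta)+(\Lambda-\Lambda_h)\Xi(x)}{\eta^2}
+2\Pi(x)+\sum_T(w_T^+-w_T^\theta).
\end{equation}
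By \eqref{eq:sym} and the convexity of $\Gamma$,
\begin{align*}
\Gamma'(X^+)(X^+-X^\theta)
&=(1-\theta)\,\Gamma'(X^+)(X^+-X_h)+\theta\,\Gamma'(X^+)(X^+-X)\\
&\ge\Gamma(X^+)+(1-\theta)\Theta(w^+)-\theta\Gamma(X).
\end{align*}
Inserting this and \eqref{eq:Xi} in \eqref{eq:step1}, we find
\[
\nabla\Phi(x)\cdot(x-y)\ge
\frac{\Gamma(X^+)+(1-\theta)\Theta(w^+)}{\eta^2}+\frac32\Pi(x)+\sum_Tw_T^+
-2\theta\sigma-M .
\]
Finally, $w^+\ge\theta w$. Lemma~\ref{lem:cont} and \eqref{eq:Xi} thus give
\[
\Gamma(\iota u^+,w^+)\le2\Gamma(X^+)+\theta^{-1}\|\Xi(x)\|_w^2
\le2\Gamma(X^+)+\eta^2\Pi(x).
\]
The last two estimates imply \eqref{eq:key}.
\end{proof}

\begin{lem}[Contraction]\label{lem:contr}
Let $x$ be the output of Algorithm~\ref{alg:relax} for $\Phi$. Then
$(u^+,w^+)=(u^+(x),w^+(x))$ is admissible, and
\[
\EE\,\sigma_{\eta/\sqrt2}(u^+,w^+)\le\tfrac12\sigma+C\ell^cM .
\]
The expected number of operations is at most $C\ell^c(\sigma+M)$.
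\end{lem}

\begin{proof}
Admissibility is clear. Write the first bound in \eqref{eq:ybounds} as
$\|y\|_1^2\le B\sigma$, where $B=C\kappa^2M\le e^{C\ell}$. Since
$1+4t\le(1+4B)(1+t/B)$ for $t\ge0$,
\[
\|y\|_1\log(1+4\|y\|_1)\le\|y\|_1\log(1+4B)+\frac{\|y\|_1^2}{B}
\le\frac32\sigma+\frac B2\log^2(1+4B).
\]
By \eqref{eq:V0} and \eqref{eq:size}, it follows that $V_0\le3\sigma+C\ell^cM$.
Theorem~\ref{thm:relax} and \eqref{eq:key} now give
\[
\tfrac12\,\EE\,\sigma_\eta(u^+,w^+)\le2\theta\sigma+M+\frac{V_0}{48}
\le\frac\sigma8+C\ell^cM .
\]
The first assertion follows because $\sigma_{\eta/\sqrt2}\le2\sigma_\eta$. The second
follows from Theorem~\ref{thm:relax}, Lemma~\ref{lem:smooth} and \eqref{eq:ybounds}.
\end{proof}

\subsection{Global convergence and total work}

\begin{alg}[Nonlinear solver]\label{alg:main}
Given a number $K$ of cycles, set $w^0=1$ and $\eta_k^2=2^{-k}J_0/N$. For
$k=0,\dots,K-1$:
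\begin{enumerate}
\item Build the splitting of Section~\ref{sec:split} for $G_{w^k}$, using
Theorem~\ref{thm:racke} with $n_0=(2d+2)N+16K$.
\item Form $\Phi$ from $(u^k,w^k,\eta_k)$, and let $x$ be the output of
Algorithm~\ref{alg:relax}.
\item Set $u^{k+1}=u^+(x)$ and $w^{k+1}=w^+(x)$.
\end{enumerate}
Return $u=u^K$.
\end{alg}

The algorithm has no line search and does not need to know $M$. For general $\beta$,
it is applied to the rescaled problem and the result is scaled back. We can now prove
the main theorem.

\begin{thm}\label{thm:main}
Let the mesh and the data be as in Section~\ref{sec:fem}, with any $\beta>0$. Let $M$
and $\ell$ be given by \eqref{eq:M} and \eqref{eq:ell}, and let
$2^{-N}\le\varepsilon\le1$. Run Algorithm~\ref{alg:main} with
$K=\lceil C_0\ell+2\log_2(1/\varepsilon)\rceil$, and put $\Bp=\nabla u$ and
$\Bl=\alpha\Bp/|\Bp|_\beta$. With probability at least $3/4$, the algorithm stops
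after at most
\[
C\,\ell^{\,c}\,M\log(2/\varepsilon)
\]
operations, and
\[
\|u-u_h\|_\infty+\|\Bp-\Bp_h\|_\infty+\|\Bl-\Bl_h\|_\infty+E(u)-E(u_h)\le\varepsilon .
\]
The constants $C_0$ and $C$ depend only on $d$ and the shape regularity, and $c$ is
absolute.
\end{thm}

\begin{proof}
Assume first that $\beta=1$. Since $K\le C\ell+2N$, we have $n_0\le C\ell N$, as
required. Let $\mathcal A_k$ be the event that the first $k$ calls of
Theorem~\ref{thm:racke} succeed. Then $\mathcal A_K$ has probability at least
$1-K/n_0\ge15/16$.

Put $\sigma_k=\sigma_{\eta_k}(u^k,w^k)$. We have $\Gamma(\iota u^0,1)=J_0-E(u_h)$ and
$\Theta(1)\le\frac12\int_\Omega\alpha w_h\dx\le E(u_h)$. Hence
$\Psi(u^0,1)\le J_0$ and $\sigma_0\le2N\le2M$. Apply Lemma~\ref{lem:contr}
conditionally on everything that precedes step~2 of cycle $k$. This gives
\[
\EE\big[\sigma_{k+1}1_{\mathcal A_{k+1}}\big]
\le\tfrac12\,\EE\big[\sigma_k1_{\mathcal A_k}\big]+C\ell^cM .
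\]
By induction, $\EE[\sigma_k1_{\mathcal A_k}]\le C\ell^cM$ for all $k$. By the same
lemma, the total work multiplied by $1_{\mathcal A_K}$ has expectation at most
$C\ell^cMK$. Apply Markov's inequality twice, each time with failure probability
$1/16$. With probability at least $13/16$, the work is at most $C\ell^cMK$ and
\[
\Psi(u^K,w^K)\le\eta_K^2\sigma_K\le C\ell^cM\,2^{-K}J_0/N\le e^{C\ell}2^{-K}.
\]

By \eqref{eq:Psi}, this bounds the energy error. Every free node is joined to $o$ by a
path in $G_{w^K}$, so Lemma~\ref{lem:l1} gives
\[
\|u-u_h\|_\infty\le\frac{\|D(u-u_h)\|_1}{\min_ec_e}\le e^{C\ell}2^{-K/2}.
\]
The inverse inequality and the Lipschitz continuity of $\Bp\mapsto\Bp/|\Bp|_\beta$
give bounds of the same form for the other two fields. Undoing the scaling for general
$\beta$ changes only the constant in the exponent. That constant depends on $C_0$ at
most logarithmically, through $n_0$. A sufficiently large $C_0$ therefore makes the
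sum of the errors at most $\varepsilon$. Finally, $K\le C\ell\log(2/\varepsilon)$.
\end{proof}

On quasi-uniform meshes, the discrete area is bounded by the data.

\begin{cor}\label{cor:qu}
Let the mesh be quasi-uniform and let $\alpha$ be constant. The following bounds hold,
where $C$ also depends on the quasi-uniformity constant.
\begin{enumerate}
\item[(i)] For the regularized ROF model ($\rho=1$, no Dirichlet nodes),
\[
M\le CN\Big(1+\frac{\|f\|^2}{\alpha\sqrt\beta\,|\Omega|}\Big).
\]
If $f\in U_h$, then also
$M\le CN\big(1+\|\nabla f\|_{L^1}/(\sqrt\beta\,|\Omega|)\big)$, for every $\alpha$.
\item[(ii)] For the minimum-surface problem ($\rho=0$, $\alpha=\beta=1$), we have
$M\le CN\,E(u_h)/|\Omega|$, where $E(u_h)$ is the area of the discrete surface.
\end{enumerate}
Fix $\Omega$ and refine the mesh. The work in Theorem~\ref{thm:main} is then
$O(N\log^cN\log(2/\varepsilon))$ in case (i) if $\alpha$, $\beta$ and
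$f\in L^2(\Omega)$ are fixed and $u^0=0$. The same holds in case (ii) if $E(u_h)$ and
$\|u^0\|_\infty$ stay bounded.
\end{cor}

\begin{proof}
Quasi-uniformity gives
$M\le CN(\sqrt\beta\,|\Omega|)^{-1}\int_\Omega|\nabla u_h|_\beta\dx$, which is (ii).
For (i), use $\alpha\int_\Omega|\nabla u_h|_\beta\dx\le E(v)$ with $v=0$, and with
$v=f$ if $f\in U_h$. The elementwise projection of a fixed $f\in L^2(\Omega)$ has
maximum norm $O(\sqrt N)$. So $\ell=O(\log N)$ in both cases.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the nonlinear systems given by linear finite elements for the
minimum-surface problem and the regularized ROF model can be solved to high accuracy,
by a randomized method, with work nearly linear in the discrete area of the solution.
On quasi-uniform meshes, for fixed parameters and bounded energy, this is optimal up
to logarithmic factors. The proof uses no gradient bound, no convexity of the domain
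and no closeness of the initial guess.

The result is a complexity theorem in exact arithmetic. The power of the logarithm is
large, rounding errors have not been analyzed, and no numerical experiments are
reported. The number of cycles depends only logarithmically on $\beta$, but the bound
on the work per cycle grows like $\beta^{-1/2}$. The theorem therefore does not give a
nearly linear high-accuracy solver for the unregularized ROF model.

\end{document}
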